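\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
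\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The optimal complexity of stochastic optimization\\ with least-squares control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly convex expectation can be minimized faster than by stochastic gradient descent when the gradient at the minimizer, as a function of the random parameter, is well approximated in known linear spaces. For approximation errors of order $e^{-\eta m}$ in dimension $m$, Nobile, Raviola and Schaeffer obtained a mean squared error $\exp(-ck^{1/3})$ from $k$ gradient evaluations. We show that a restarted least-squares control variate achieves $\exp(-c\sqrt{\eta k\log k})$ under the same hypotheses. No randomized algorithm does better in the worst case, up to the value of $c$, even for polynomial spaces on an interval. For approximation errors of order $m^{-\eta}$ the optimal rate is $k^{-2\eta-1}$. Both statements follow from one formula, which gives the minimax number of evaluations up to constant factors for every decay profile and every condition number at least $2$.
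\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how many gradient evaluations are needed to solve
\begin{equation}\label{eq:problem}
\min_{u\in U}J(u),\qquad J(u):=\E_{Y\sim\rho}[g(u,Y)].
\end{equation}
Here $U$ is a Hilbert space, the law $\rho$ is known, $J$ is $\alpha$-strongly convex with minimizer $u^*$, and the Lipschitz constants of $\nabla g(\cdot,y)$ have root mean square at most $L$. In applications such as the control of random PDEs, each value $\nabla g(u,y)$ is expensive, but the user is free to choose both $u$ and $y$.

With $k$ evaluations, stochastic gradient descent (SGD) has mean squared error of order $1/k$. Nobile, Raviola and Schaeffer \cite{NRS} improved on this with their SG-LSCV method, which subtracts from each stochastic gradient a surrogate fitted to recent gradients in a space $\V_m$ of growing dimension $m$. Suppose that $\nabla g(u^*,\cdot)$ lies within $\delta_m$ of $\V_m$ in $L^2_\rho$. Their main theorem bounds the mean squared error by a multiple of
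\begin{equation}\label{eq:NRS}
k^{\xi/3}e^{-\hat\eta k^{1/3}}\quad\text{if }\delta_m=Ce^{-\eta m},
\qquad
(\log k)^{2\eta+\xi}\,k^{-2\eta-1+\xi}\quad\text{if }\delta_m=Cm^{-\eta},
\end{equation}
where $\hat\eta>0$ and $\xi\in[0,1]$ describes the growth of the sampling weights. In the first case, reaching accuracy $\epsilon$ takes $O(\log^3(1/\epsilon))$ evaluations. We improve both rates, treat arbitrary sequences $(\delta_m)$, and prove matching lower bounds.

\subsection{Variance reduction and its limits}

Most of what is known about variance reduction concerns sums of $n$ terms. SAGA \cite{SAGA} keeps a table of past gradients and is the model for SG-LSCV. SVRG \cite{SVRG} instead recomputes all gradients at a reference point once per epoch. Hannah, Liu, O'Connor and Yin \cite{HLOY} observed that, on well-conditioned sums, an epoch of SVRG can reduce the error by a power of $n$, whereas a pass of SAGA gains only a constant factor. Lower bounds with the resulting factor $1/\log n$ were proved for restricted classes of methods in \cite{HLOY,HXZ}. Recently, Peng, Tang and Jia \cite{PTJ} obtained the tight bound
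\[
\Theta\Big(n+\frac{n\log(1/\epsilon)}{1+\log(\sqrt n/\kappa)}\Big),\qquad 3\le\kappa\le\sqrt n,
\]
for arbitrary randomized algorithms, where $\kappa$ is the condition number and $\epsilon$ the relative accuracy. They work under the Polyak--{\L}ojasiewicz condition, and their hard objective is strongly convex.

Finite-sum methods can be applied to \eqref{eq:problem} after replacing $\rho$ by a quadrature rule, as Martin and Nobile \cite{MN} do for quadratic control problems. Given exponentially accurate positive rules, and convexity and smoothness bounds uniform in $y$, this takes $O(\log^2(1/\epsilon))$ evaluations, and the speedup of \cite{HLOY} can then be applied. The hypotheses behind \eqref{eq:NRS} are weaker: the functions $g(\cdot,y)$ need not be convex, their smoothness is controlled only in mean square, and approximability is assumed only at the unknown point $u^*$. Finite-sum lower bounds also do not directly apply, because their hard instances are not required to have a prescribed approximation error in every dimension $m$.

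\subsection{Summary of main contributions}

Let $\kappa=L/\alpha$, let $\norm{u^*}\le R$, and let $(\delta_m)_{m\ge1}$ be any nonincreasing nonnegative sequence. For $t>0$ and $0<\epsilon<R^2$ define
\begin{align}
N(t)&:=\min\{n\in\N:\ n\ge\kappa^2,\ \delta_n^2\le\alpha^2nt\},\label{eq:N}\\
\cK(\epsilon)&:=N(\epsilon)+\int_\epsilon^{R^2}\frac{N(t)}{1+\log(N(t)/\kappa^2)}\,\frac{dt}{t}.\label{eq:K}
\end{align}
Our main result is that $\cK(\epsilon)$ is the cost of reaching mean squared error $\epsilon$.

\begin{enumerate}
\item For every $\rho$ and every sequence of approximation spaces, a restarted method reaches error $\epsilon$ with at most $680\,\cK(\epsilon)$ gradient evaluations (Theorem~\ref{thm:upper}). No condition on sampling weights is needed.

\item For $\kappa\ge2$ and $\epsilon\le cR^2$, every randomized algorithm needs $c\,\cK(\epsilon)$ evaluations in the worst case (Theorem~\ref{thm:main}). This holds for polynomial spaces on $[-1,1]^d$, with $c$ depending only on $d$. It also holds with an absolute $c$ for every atomless $\rho$ and suitable spaces.

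\item In the two cases of \eqref{eq:NRS}, the mean squared errors compare as follows (Corollaries~\ref{cor:rates} and~\ref{cor:examples}).
\begin{center}
\begin{tabular}{lll}
\toprule
$\delta_m$ & upper bound in \cite{NRS} & optimal rate\\
\midrule
$Ce^{-\eta m}$ & $k^{\xi/3}\exp(-\hat\eta k^{1/3})$ & $\exp\big(-\Theta(\sqrt{\eta k\log k})\big)$\\[2pt]
$Cm^{-\eta}$ & $(\log k)^{2\eta+\xi}k^{-2\eta-1+\xi}$ & $\Theta(k^{-2\eta-1})$\\
\bottomrule
\end{tabular}
\end{center}
\end{enumerate}

For exponential decay the optimal cost is thus of order $\log^2(1/\epsilon)/\log\log(1/\epsilon)$. Integrating a single function with the same approximation errors takes only $O(\log(1/\epsilon))$ evaluations. The usual reduction of optimization to one integration problem therefore cannot give our lower bound. We instead force the algorithm to solve a sequence of integration problems of increasing size.

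\subsection{Other related approaches}

Smoothness in the random parameter is exploited through local polynomial approximation in \cite{JMS,LLM}. For gradients that are Lipschitz in a $d$-dimensional parameter, \cite{Reuse} attains the root mean squared error $k^{-1/2-1/d}$ and proves it optimal by reduction to integration. This exponent corresponds to $\eta=1/d$ above. When only independent samples from $\rho$ are available, instance-dependent bounds, including a sample-size threshold analogous to $\kappa^2$, are given in \cite{JP}.

Our proofs build on several known ideas. The reference point comes from SVRG, and the use of one epoch to gain more than a constant factor comes from \cite{HLOY}. Combining approximation with Monte Carlo on the residual, and proving lower bounds with random signs, go back to Bakhvalov \cite{Bakhvalov}. The least-squares design is that of Chkifa and Dolbeault \cite{CD}. Hiding later parts of an objective until earlier parts are solved is a standard principle for lower bounds \cite{NY,WS}. The closest construction is that of \cite{PTJ}, which also uses geometrically scaled stages and adds their costs by Markov's inequality. Our stages are general integration problems placed in nested balls, with sizes chosen to respect the whole sequence $(\delta_m)$.

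\subsection{Organization of the paper}

Section~\ref{sec:algorithm} gives the assumptions and the method. Section~\ref{sec:convergence} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Two auxiliary results, on least squares and on integration, are proved in the appendices.

\section{The restarted algorithm}\label{sec:algorithm}

\subsection{Setting}

Let $U$ be a separable real Hilbert space with norm $\norm{\cdot}$, and let $\rho$ be a Borel probability measure on $\Gamma\subseteq\R^d$. We write $\norm{\cdot}_\rho$ and $\dist$ for the norm and distance in $L^2_\rho(\Gamma;U)$, and $\bar\psi:=\int\psi\,d\rho$. The function $g$ is jointly measurable and $C^1$ in $u$, with $g(0,\cdot)$ integrable and $\nabla g(0,\cdot)\in L^2_\rho(\Gamma;U)$. Fix $L\ge\alpha>0$ and $R>0$, and put $\kappa=L/\alpha$. Logarithms are natural unless a base is shown.

For each $m\ge1$ we are given a space $\V_m\subset L^2_\rho(\Gamma;U)$. Both kinds of space used in \cite{NRS} are allowed: either $\dim\V_m=m$, or $\V_m=\cV_m\otimes U$ with $\cV_m\subset L^2_\rho(\Gamma;\R)$ of dimension $m$.

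\begin{assumption}[Strong convexity]\label{as:convex}
$J$ is $\alpha$-strongly convex, and its minimizer satisfies $\norm{u^*}\le R$.
\end{assumption}

\begin{assumption}[Lipschitz gradients]\label{as:lip}
$\nabla g(\cdot,y)$ is $\ell(y)$-Lipschitz, with $\int\ell^2d\rho\le L^2$.
\end{assumption}

\begin{assumption}[Approximability at the minimizer]\label{as:approx}
$\dist(\nabla g(u^*,\cdot),\V_m)\le\delta_m$ for all $m\ge1$, where the \emph{profile} $(\delta_m)$ is nonincreasing and nonnegative.
\end{assumption}

Let $\cG$ be the class of all $g$ satisfying these assumptions. For $g\in\cG$, dominated convergence gives $\nabla J(u)=\int\nabla g(u,y)\,d\rho(y)$.

An \emph{algorithm} knows $\rho$, the spaces, and $\alpha,L,R,(\delta_m)$. It chooses queries $(u_k,y_k)\in U\times\Gamma$ as measurable functions of a random seed and of earlier answers, and it receives $g(u_k,y_k)$ and $\nabla g(u_k,y_k)$. After a possibly random number $K$ of queries it returns a point $\hat u\in U$. The minimax cost is
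\[
\cW(\epsilon):=\inf\Big\{\sup_{g\in\cG}\E K:\ \text{algorithms with }\sup_{g\in\cG}\E\norm{\hat u-u^*}^2\le\epsilon\Big\}.
\]
As in \cite{NRS}, only evaluations of the model are counted.

\subsection{Least squares with a linear number of samples}

The independent optimal sampling of \cite{CM}, which SG-LSCV uses, takes on the order of $m\log m$ points. It also leaves an error term from the event that the Gram matrix is ill conditioned. Dependent sampling avoids both losses.

\begin{proposition}\label{prop:ls}
There are random nodes $y_1,\dots,y_{4m}$ and positive weights $w_1,\dots,w_{4m}$, whose law depends only on $\rho$ and $\V_m$, such that for every $\psi\in L^2_\rho(\Gamma;U)$ the estimator
\[
\hat\Pi_m\psi:=\argmin_{v\in\V_m}\sum_{i=1}^{4m}w_i\norm{v(y_i)-\psi(y_i)}^2
\]
is almost surely well defined and satisfies $\E\norm{\psi-\hat\Pi_m\psi}_\rho^2\le5\dist(\psi,\V_m)^2$.
\end{proposition}

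For scalar functions this is contained in \cite[Theorem~1.1]{CD}, which randomizes the barrier method of \cite{BSS}. For general $U$-valued spaces, one node contributes a Gram matrix of rank larger than one, as in \cite{CHS}. Appendix~\ref{app:ls} gives the proof in this form.

\subsection{A control variate fitted once per stage}

The method starts at $0$ and calls Algorithm~\ref{alg:stage} repeatedly, with fresh randomness, passing each output to the next call. A \emph{stage of size $n$} makes $680n$ gradient evaluations. We have not optimized this constant.

\begin{algorithm}[ht]
\caption{One stage of size $n$}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Input:} $u\in U$, $n\in\N$, and an offset $b$ (by default $b=4\kappa^2$).
\State Compute $v=\hat\Pi_n[\nabla g(u,\cdot)]$ and its mean $\bar v$.
\State Set $z_0=u$ and $T=676n$.
\For{$i=0,\dots,T-1$}
\State Draw $Y_i\sim\rho$ independently and set $\tau_i=2/(\alpha(i+b))$.
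\State $z_{i+1}=z_i-\tau_i\big(\nabla g(z_i,Y_i)-v(Y_i)+\bar v\big)$
\EndFor
\State \textbf{Output:} $u^+=z_T$.
\end{algorithmic}
\end{algorithm}

Besides the least-squares design, two features distinguish this from SG-LSCV. First, all data for the fit are taken at the current point. The step sizes therefore need not be small enough to keep a window of old gradients accurate, and they are reset at every stage. Second, the descent steps sample from $\rho$ itself. No importance weight enters their variance, which removes the exponent $\xi$.

\section{Convergence analysis}\label{sec:convergence}

Throughout this section $g\in\cG$.

\subsection{Error recursion}

\begin{lemma}\label{lem:stage}
Let $n\ge\kappa^2$ and $4\kappa^2\le b\le4\kappa\sqrt n$. Then a stage of size $n$ satisfies
\begin{equation}\label{eq:stage}
\E\norm{u^+-u^*}^2\le\frac{\kappa^2}{4n}\,\E\norm{u-u^*}^2+\frac{\delta_n^2}{4\alpha^2n}.
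\end{equation}
\end{lemma}

\begin{proof}
By conditioning, we may take $u$ deterministic. Put $\psi^*=\nabla g(u^*,\cdot)$, $e_i=\E\norm{z_i-u^*}^2$ and $\sigma^2=\E\norm{\psi^*-v}_\rho^2$. Assumption~\ref{as:lip} gives $\norm{\nabla g(u,\cdot)-\psi^*}_\rho\le L\sqrt{e_0}$. By the triangle inequality and Proposition~\ref{prop:ls},
\[
\sigma\le L\sqrt{e_0}+\sqrt5\,(\delta_n+L\sqrt{e_0}),
\qquad\text{hence}\qquad
\sigma^2\le21L^2e_0+10\delta_n^2.
\]

Given $v$ and $z_i$, the direction $G_i=\nabla g(z_i,Y_i)-v(Y_i)+\bar v$ has mean $\nabla J(z_i)$. Since $\psi^*$ has mean zero,
\[
G_i=\big[\nabla g(z_i,Y_i)-\psi^*(Y_i)\big]+\big[(\psi^*-v)(Y_i)-\overline{\psi^*-v}\big],
\]
so $\E\norm{G_i}^2\le2L^2e_i+2\sigma^2$. Strong convexity gives $\inp{\nabla J(z)}{z-u^*}\ge\alpha\norm{z-u^*}^2$, and $b\ge4\kappa^2$ gives $2L^2\tau_i\le\alpha$. Therefore
\[
e_{i+1}\le(1-2\alpha\tau_i+2L^2\tau_i^2)e_i+2\tau_i^2\sigma^2
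\le\frac{i+b-2}{i+b}\,e_i+\frac{8\sigma^2}{\alpha^2(i+b)^2}.
\]
Multiply by $(i+b)(i+b-1)$ and sum over $0\le i<T$. The sum telescopes, and since $b\ge4$ we obtain $T^2e_T\le b^2e_0+8T\sigma^2/\alpha^2$. Finally $b^2\le16\kappa^2n\le\kappa^2T$, so
\[
e_T\le\frac{L^2e_0+8\sigma^2}{\alpha^2T}\le\frac{169L^2e_0+80\delta_n^2}{676\,\alpha^2n},
\]
which implies \eqref{eq:stage}.
\end{proof}

\subsection{Convergence for an arbitrary profile}

The function $N$ in \eqref{eq:N} is finite and nonincreasing. Given $0<\epsilon<R^2$, we choose the stage sizes backwards from the target accuracy:
\begin{equation}\label{eq:ladder}
t_0=\epsilon,\qquad n_j=N(t_j),\qquad t_{j+1}=\frac{\mathrm e\,n_j}{\kappa^2}\,t_j\qquad(j\ge0),
\end{equation}
where $\mathrm e$ is Euler's number. Then $t_{j+1}\ge\mathrm e\,t_j$ and $n_{j+1}\le n_j$. Let $p\ge1$ be the first index with $t_p\ge R^2$, and put $S=n_0+\dots+n_{p-1}$.

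\begin{lemma}\label{lem:sum}
$S\le\cK(\epsilon)\le2S$.
\end{lemma}

\begin{proof}
On $[t_j,t_{j+1}]$ we have $n_{j+1}\le N(t)\le n_j$. The function $x/(1+\log(x/\kappa^2))$ is nondecreasing for $x\ge\kappa^2$, so on this interval
\[
\frac{n_{j+1}}{1+\log(n_j/\kappa^2)}\le\frac{N(t)}{1+\log(N(t)/\kappa^2)}\le\frac{n_j}{1+\log(n_j/\kappa^2)}.
\]
The interval has mass $1+\log(n_j/\kappa^2)$ for $dt/t$. The integral of the middle term over it thus lies between $n_{j+1}$ and $n_j$. Since $t_{p-1}<R^2\le t_p$, the integral in \eqref{eq:K} lies between $S-n_0$ and $S$. Adding $N(\epsilon)=n_0\le S$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon<R^2$. Starting from $0$, run stages of sizes $n_{p-1},n_{p-2},\dots,n_0$. The output satisfies $\E\norm{\hat u-u^*}^2\le\epsilon$, and every run makes at most $680\,\cK(\epsilon)$ gradient evaluations.
\end{theorem}

\begin{proof}
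For any $j\ge0$ and any stage of size $n\ge n_j$, Lemma~\ref{lem:stage} with \eqref{eq:N} and \eqref{eq:ladder} gives
\begin{equation}\label{eq:step}
\E\norm{u-u^*}^2\le t_{j+1}
\quad\Longrightarrow\quad
\E\norm{u^+-u^*}^2\le\frac{\mathrm e+1}{4}\,t_j\le t_j.
\end{equation}
The initial error is at most $R^2\le t_p$. Apply \eqref{eq:step} for $j=p-1,\dots,0$. The cost is $680S\le680\,\cK(\epsilon)$.
\end{proof}

\subsection{Schedules that use less information}

For the two profiles in \eqref{eq:NRS}, the stage sizes can be chosen without reference to $\epsilon$, $C$ or $R$. Let $\hat u_k$ be the output of the last stage completed within $k$ evaluations.

\begin{corollary}\label{cor:rates}
Run stages of sizes $m_1,m_2,\dots$
\begin{enumerate}
\item If $\delta_m=Ce^{-\eta m}$ and $m_j=\ceil{\kappa^2+\eta^{-1}j\log j}$, then for all sufficiently large $k$,
\[
\E\norm{\hat u_k-u^*}^2\le\exp\Big(-\tfrac1{27}\sqrt{\eta k\log k}\Big).
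\]
\item If $\delta_m=Cm^{-\eta}$ and $m_j=2^j\ceil{\kappa^2}$, then $\E\norm{\hat u_k-u^*}^2=O(k^{-2\eta-1})$. This schedule does not depend on $\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $E_j$ be the mean squared error after $j$ stages. In the first case put $x_j=j!\,E_j$ and note that $\delta_{m_j}^2\le C^2j^{-2j}$. In the second put $x_j=m_j^{2\eta+1}E_j$. Lemma~\ref{lem:stage} gives
\[
x_j\le\vartheta_jx_{j-1}+\frac{C^2}{4\alpha^2},
\]
with $\vartheta_j=\kappa^2j/(4m_j)$ and $\vartheta_j=2^{2\eta+1}\kappa^2/(4m_j)$ respectively. In both cases $\vartheta_j\to0$, so $(x_j)$ is bounded.

Let $j$ be the number of stages completed within $k$ evaluations. In the first case $k\sim340\,\eta^{-1}j^2\log j$, and hence $\log j!\sim j\log j\sim\sqrt{\eta k\log k/680}$. The claim follows since $680<27^2$. In the second case $k<680\sum_{i\le j+1}m_i\le2720\,m_j$.
\end{proof}

\begin{remark}
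Corollary~\ref{cor:rates} does not require knowledge of $L$. Replace $\kappa^2$ by $1$ in the schedules and take $b=4\sqrt{m_j}$. Lemma~\ref{lem:stage} applies once $m_j\ge\kappa^4$, and the finitely many earlier stages leave a finite mean squared error.
\end{remark}

A general profile that is not known costs at most a logarithmic factor.

\begin{proposition}\label{prop:free}
Assume $R\ge\delta_1/L$, and put $n_*=\ceil{\kappa^2}$. Given a budget $k\ge2$, let $I=\ceil{\log_2k}$. For $i=0,\dots,I-1$ in turn, run a block of $\floor{k/(680\,I\,2^in_*)}$ stages of size $2^in_*$. This uses at most $k$ evaluations. The final mean squared error is at most $\epsilon$ for every $\epsilon\in(0,R^2)$ with $1360\,\cK(\epsilon)\le k/I$.
\end{proposition}

\begin{proof}
Each block costs at most $k/I$. Fix $\epsilon$ as stated and use \eqref{eq:ladder}. The condition on $R$ gives $n_p=n_*$. Let $j(i)$ be the least $j\le p$ with $n_j\le2^in_*$, and set $j(-1)=p$.

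We show by induction that the error after block $i$ is at most $t_{j(i)}$. Every $j$ with $j(i)\le j<j(i-1)$ has $n_j>2^{i-1}n_*$. Hence the integer $j(i-1)-j(i)$ is at most $2S/(2^in_*)$, and so at most the number of stages in block $i$. By \eqref{eq:step}, that many stages reduce the bound from $t_{j(i-1)}$ to $t_{j(i)}$, and further stages preserve it. Finally $2^{I-1}\ge k/2\ge n_0$, so $j(I-1)=0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Spaces in which integration is hard}

The lower bound uses only the following property of the spaces.

\begin{definition}\label{def:hard}
Let $A\ge1$ and $0<\theta\le1/2$. The sequence $(\V_m)$ is \emph{$(A,\theta)$-hard} if for every integer $h\ge0$ there is a random function $\psi:\Gamma\to U$ such that:
\begin{itemize}
\item[(H1)] $\norm{\bar\psi}\le1$ and $\sup_y\norm{\psi(y)-\bar\psi}\le A\sqrt h$;
\item[(H2)] $\psi-\bar\psi\in\V_m$ whenever $m\ge\max\{1,Ah\}$;
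\item[(H3)] every $x\in U$ computed from at most $h$ adaptively chosen values of $\psi$ satisfies
\[
\Prob(\norm{x-\bar\psi}\le\theta)\le\frac1{4(h+1)}.
\]
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:hard}
Let $\dim U=\infty$.
\begin{itemize}
\item[(a)] Let $\rho$ be uniform on $[-1,1]^d$. List the monomials by nondecreasing total degree, and let $\cV_m$ be the span of the first $m$. Then $(\cV_m\otimes U)$ is $(A,\theta)$-hard, with $A$ and $\theta$ depending only on $d$.
\item[(b)] For every atomless $\rho$ there is a $(128,1/4)$-hard nested sequence with $\dim\V_m=m$ whose union is dense in $L^2_\rho(\Gamma;U)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:hard}.

\subsection{Nested integration problems}

In this subsection the spaces are $(A,\theta)$-hard, $\kappa\ge2$ and $0<\epsilon\le\theta^2R^2/36$. We perturb a quadratic inside a sequence of nested balls. The perturbation in each ball contains an integration problem, and the solution of that problem locates the next ball.

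Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$, and put $\chi(x)=\chi_0(\norm{x}^2)$. By scaling, there is an absolute $C_0\ge1$ such that, for all $a,c\in U$ and $r>0$, the function
\[
u\mapsto\chi\big((u-c)/r\big)\,\inp{a}{u-c}
\]
has gradient of norm at most $C_0\norm a$ and Hessian of operator norm at most $C_0\norm a/r$. Its Hessian vanishes outside the shell $r/2\le\norm{u-c}\le r$. Set
\[
\zeta=\frac{\theta}{24C_0},\qquad q=\ceil{2\log(1/\zeta)},\qquad\gamma=\frac{\zeta^2}{A^2}.
\]

\paragraph{Scales.}
We keep every $q$-th term of \eqref{eq:ladder}, in reverse order. Let $Q\ge1$ be the largest integer with $t_{(Q-1)q}\le\theta^2R^2/36$. For $0\le i\le Q$ put
\[
\lambda_i=\frac3\theta\sqrt{t_{(Q-i)q}},\qquad\nu_i=n_{(Q-i)q},\qquad h_i=\floor{\gamma\nu_i}.
\]
From \eqref{eq:ladder} we get $t_{j+q}\ge\mathrm e^qt_jn_j/\kappa^2$. Since $\mathrm e^q\ge\zeta^{-2}$ and $\nu_i\ge\kappa^2$, it follows that for $1\le i\le Q$,
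\begin{equation}\label{eq:scales}
\lambda_i\sqrt{\nu_i}\le\zeta\kappa\lambda_{i-1}\le\zeta\lambda_{i-1}\sqrt{\nu_{i-1}},
\qquad\lambda_i\le\zeta\lambda_{i-1}.
\end{equation}
By maximality of $Q$ we have $t_{(Q+1)q}\ge\zeta^{-2}t_{Qq}>R^2$, so $p\le(Q+1)q$. As $(n_j)$ is nonincreasing,
\[
S\le q\sum_{l=0}^Qn_{lq}\le2q\sum_{l=0}^{Q-1}n_{lq}=2q\sum_{i=1}^Q\nu_i.
\]
Together with Lemma~\ref{lem:sum} this gives
\begin{equation}\label{eq:H}
H:=\sum_{i=1}^Q(h_i+1)\ge\frac{\gamma}{4q}\,\cK(\epsilon).
\end{equation}

\paragraph{The random objective.}
Let $\psi_1,\dots,\psi_Q$ be independent, with $\psi_i$ given by Definition~\ref{def:hard} for $h=h_i$. Put $\varphi_i=\psi_i-\bar\psi_i$. By (H1),
\begin{equation}\label{eq:fluct}
\sup_y\norm{\varphi_i(y)}\le\zeta\sqrt{\nu_i}.
\end{equation}
For $1\le i\le Q+1$, let $B_i$ be the closed ball with center and radius
\[
c_i=\sum_{l=1}^{i-1}\lambda_l\bar\psi_l,\qquad r_i=\theta\lambda_{i-1}.
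\]
For $1\le i\le Q$, set $\omega_i=1$ if $\nu_i=\ceil{\kappa^2}$ and $\omega_i=0$ otherwise. Define
\[
a_i=\lambda_i\psi_i-\omega_{i-1}\lambda_{i-1}\varphi_{i-1}\qquad(1\le i\le Q+1),
\]
where the first term is omitted for $i=Q+1$ and the second for $i=1$. The objective is
\begin{equation}\label{eq:g}
g(u,y)=\frac{3\alpha}2\bigg(\frac12\norm u^2-\sum_{i=1}^{Q+1}\chi\Big(\frac{u-c_i}{r_i}\Big)\inp{a_i(y)}{u-c_i}\bigg).
\end{equation}
When $\omega_i=1$, the size $\nu_i$ is dictated by $\kappa$ alone, and the profile may be too small to accommodate $\varphi_i$ at the minimizer. The second term of $a_{i+1}$ then cancels $\varphi_i$ there.

\begin{lemma}\label{lem:member}
Every realization of \eqref{eq:g} belongs to $\cG$ and has minimizer $u^*=c_{Q+1}$. Moreover $B_1\supset\dots\supset B_{Q+1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:scales}, $\norm{c_{i+1}-c_i}+r_{i+1}\le2\lambda_i\le r_i/12$. Thus $B_{i+1}$ lies in the open ball of radius $r_i/2$ around $c_i$. In particular, at any $u$ at most one term of the sum in \eqref{eq:g} has a nonzero Hessian.

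\emph{Smoothness and convexity.}
By \eqref{eq:scales} and \eqref{eq:fluct}, $\norm{\lambda_i\psi_i(y)}\le2\lambda_i\sqrt{\nu_i}\le2\zeta\kappa\lambda_{i-1}$. If $\omega_{i-1}=1$, then $\nu_{i-1}\le2\kappa^2$, and so $\norm{\lambda_{i-1}\varphi_{i-1}(y)}\le2\zeta\kappa\lambda_{i-1}$. Hence, for $1\le i\le Q+1$,
\[
\norm{a_i(y)}\le4\zeta\kappa\lambda_{i-1}=\frac{\kappa r_i}{6C_0},
\qquad
\norm{\bar a_i}\le\zeta\lambda_{i-1}=\frac{r_i}{24C_0}.
\]
The function $J$ is given by \eqref{eq:g} with $\bar a_i$ in place of $a_i(y)$. Therefore
\begin{equation}\label{eq:hess}
\big\|\nabla^2g(u,y)-\tfrac{3\alpha}2\mathrm{Id}\big\|\le\frac L4,
\qquad
\big\|\nabla^2J(u)-\tfrac{3\alpha}2\mathrm{Id}\big\|\le\frac\alpha{16}.
\end{equation}
So $J$ is $\alpha$-strongly convex. Since $3\alpha/2\le3L/4$, Assumption~\ref{as:lip} holds with $\ell\equiv L$.

\emph{The minimizer.}
All cutoffs equal $1$ near $c_{Q+1}$, so
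\begin{equation}\label{eq:gradstar}
\nabla g(c_{Q+1},\cdot)=\frac{3\alpha}2\Big(c_{Q+1}-\sum_{i=1}^{Q+1}a_i\Big)
=-\frac{3\alpha}2\sum_{i=1}^Q(1-\omega_i)\lambda_i\varphi_i.
\end{equation}
This has mean zero. Hence $u^*=c_{Q+1}$, and $\norm{u^*}\le2\lambda_1\le R$ by the choice of $Q$.

\emph{The profile.}
Fix $m\ge1$. By (H2), the terms of \eqref{eq:gradstar} with $Ah_i\le m$ lie in $\V_m$. If no index has both $\omega_i=0$ and $Ah_i>m$, the distance to $\V_m$ is zero. Otherwise let $i$ be the first such index, and put $t=t_{(Q-i)q}$, so that $\nu_i=N(t)$. By \eqref{eq:fluct} and \eqref{eq:scales},
\begin{equation}\label{eq:tail}
\dist(\nabla g(u^*,\cdot),\V_m)
\le\frac{3\alpha\zeta}2\sum_{l=i}^Q\lambda_l\sqrt{\nu_l}
\le3\alpha\zeta\lambda_i\sqrt{\nu_i}
=\frac{3\alpha}{8C_0}\sqrt{t\nu_i}.
\end{equation}
We have $m<Ah_i\le\nu_i$, and $\nu_i-1\ge\kappa^2$ because $\omega_i=0$. The minimality in \eqref{eq:N} therefore gives
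\[
\delta_m^2\ge\delta_{\nu_i-1}^2>\alpha^2(\nu_i-1)t\ge\tfrac12\alpha^2t\nu_i.
\]
Thus the right-hand side of \eqref{eq:tail} is at most $\delta_m/C_0\le\delta_m$.
\end{proof}

\begin{lemma}\label{lem:queries}
Run any algorithm on \eqref{eq:g}, and take expectations over both its seed and $\psi_1,\dots,\psi_Q$. If $\E K\le H/8$, then $\E\norm{\hat u-u^*}^2\ge9\epsilon/4$.
\end{lemma}

\begin{proof}
After the algorithm stops, let it query $\hat u$ forever, at some fixed $y$. This defines $u_k$ for all $k\ge1$, with $u_{K+1}=\hat u$. Let $\sigma_i=\inf\{k:u_k\in B_i\}$. The balls are nested, so $\sigma_1\le\dots\le\sigma_{Q+1}$. We claim that the events
\[
F_i=\{\sigma_i<\infty,\ \sigma_{i+1}\le\sigma_i+h_i\},\qquad1\le i\le Q,
\]
each have probability at most $1/4$.

Condition on the seed and on $\psi_1,\dots,\psi_{i-1}$, which fixes $B_i$. Let $g'$ be \eqref{eq:g} with only the first $i$ terms of the sum. Let $(u'_k)$ be the query points of the algorithm run on $g'$, and let $\sigma'$ be their first time in $B_i$. The functions $g$ and $g'$ agree for $u$ in the open set $U\setminus B_{i+1}$, so $u'_k=u_k$ for all $k\le\sigma_{i+1}$. On $F_i$ we therefore have $\sigma'=\sigma_i<\infty$ and $u'_{\sigma'+l}\in B_{i+1}$ for some $l\in\{0,\dots,h_i\}$.

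Outside $B_i$ the function $g'$ does not involve $\psi_i$. Thus $\sigma'$ and the query made at that time are fixed by the conditioning, and we may suppose $\sigma'<\infty$. From then on, the answer of $g'$ at $(u,y)$ is a known function of the single value $\psi_i(y)$. Hence $x_l=(u'_{\sigma'+l}-c_i)/\lambda_i$ is computed from at most $l$ adaptively chosen values of $\psi_i$. Moreover
\[
u'_{\sigma'+l}\in B_{i+1}\iff\norm{x_l-\bar\psi_i}\le\theta.
\]
Property (H3) and a union bound over the $h_i+1$ values of $l$ prove the claim.

By Markov's inequality, $\sum_i(h_i+1)\mathbf 1_{F_i}<H/2$ with probability at least $1/2$, and $K\le H/2$ with probability at least $3/4$. So both hold with probability at least $1/4$. On that event $\hat u\notin B_{Q+1}$. Indeed, otherwise $\sigma_{Q+1}\le K+1$, and
\[
K\ge\sigma_{Q+1}-\sigma_1\ge\sum_{i=1}^Q(h_i+1)(1-\mathbf 1_{F_i})>H/2.
\]
The ball $B_{Q+1}$ has center $u^*$ and radius $\theta\lambda_Q=3\sqrt\epsilon$, which proves the lemma.
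\end{proof}

\subsection{The minimax cost}

\begin{theorem}\label{thm:main}
Let $(\V_m)$ be $(A,\theta)$-hard, for example one of the sequences in Proposition~\ref{prop:hard}. There is $c>0$, depending only on $A$ and $\theta$, such that
\[
c\,\cK(\epsilon)\le\cW(\epsilon)\le680\,\cK(\epsilon)
\]
for every profile $(\delta_m)$, all $L\ge2\alpha>0$, all $R>0$ and all $0<\epsilon\le\theta^2R^2/36$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. By Lemma~\ref{lem:member}, an algorithm with error at most $\epsilon$ on $\cG$ has average error at most $\epsilon$ on \eqref{eq:g}. By Lemma~\ref{lem:queries}, its average cost exceeds $H/8$, and so does its worst-case expected cost. By \eqref{eq:H} we may take $c=\gamma/(32q)$.
\end{proof}

\begin{corollary}\label{cor:examples}
In the setting of Theorem~\ref{thm:main}, let $C,\eta,\beta>0$.
\begin{enumerate}
\item If $\delta_m=C\exp(-\eta m^\beta)$, then for all sufficiently small $\epsilon$,
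\[
\cW(\epsilon)\asymp\frac{\beta^2}{(1+\beta)(2\eta)^{1/\beta}}\,
\frac{\log^{1+1/\beta}(1/\epsilon)}{\log\log(1/\epsilon)},
\]
with constants depending only on $A,\theta$. For $\beta=1$ and large $k$, every algorithm with expected cost at most $k$ has worst-case mean squared error at least $\exp(-C'\sqrt{\eta k\log k})$, where $C'=C'(A,\theta)$.
\item If $\delta_m=Cm^{-\eta}$, then for all $0<\epsilon\le\theta^2R^2/36$,
\[
\cW(\epsilon)\asymp\kappa^2\log\frac{R^2}\epsilon+\Big(\frac{C^2}{\alpha^2\epsilon}\Big)^{1/(2\eta+1)},
\]
with constants depending only on $A,\theta,\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $N(e^{-x})\sim(x/(2\eta))^{1/\beta}$ as $x\to\infty$. After the substitution $t=e^{-x}$, the integrand in \eqref{eq:K} is asymptotic to $\beta(x/(2\eta))^{1/\beta}/\log x$. Integrating up to $x=\log(1/\epsilon)$ shows that $\cK(\epsilon)$ is asymptotic to the displayed expression, the term $N(\epsilon)$ being of lower order. For $\beta=1$ and $\log(1/\epsilon)=C'\sqrt{\eta k\log k}$ we get $\cK(\epsilon)\sim C'^2k/2$. With $C'=2/\sqrt c$, this gives $\cW(\epsilon)>k$ for large $k$.

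In the second case $N(t)=\ceil{\max\{\kappa^2,(C^2/(\alpha^2t))^{1/(2\eta+1)}\}}$. The quotient $N(t)/(1+\log(N(t)/\kappa^2))$ lies between $\kappa^2$ and $N(t)$. Integrating these two bounds and adding $N(\epsilon)$ gives the result.
\end{proof}

\begin{remark}[Stronger hypotheses do not improve the rates]
For the polynomial spaces of Proposition~\ref{prop:hard}(a), the orders in $\epsilon$ in Corollary~\ref{cor:examples} are unchanged if one also requires that every $g(\cdot,y)$ be $\alpha$-strongly convex and that Assumption~\ref{as:approx} hold at every $u\in U$.

To see this, decrease $L$ to $2\alpha$ and decrease $R$ until $N(R^2)>4$. Neither change affects those orders. By \eqref{eq:hess}, each $g(\cdot,y)$ in \eqref{eq:g} is then $\alpha$-strongly convex. All $\omega_i$ vanish, so $\nabla g(u,\cdot)$ equals a constant minus $\frac{3\alpha}2\sum_i\lambda_iM_i(u)\varphi_i$, where the $M_i(u)$ are operators on $U$ of norm at most $C_0$. The space $\cV_m\otimes U$ contains the constants and is invariant under such operators. Hence $\dist(\nabla g(u,\cdot),\V_m)$ is at most $C_0$ times the bound in \eqref{eq:tail}, and so at most $\delta_m$.
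\end{remark}

\section{Conclusions}

Under the hypotheses of \cite{NRS}, the worst-case number of gradient evaluations needed for mean squared error $\epsilon$ is of order $\cK(\epsilon)$. It is attained by refitting a least-squares control variate at the start of each stage. For exponentially decaying approximation errors, this lowers the cost from $\log^3(1/\epsilon)$ to $\log^2(1/\epsilon)/\log\log(1/\epsilon)$, and it shows that linear convergence in the number of evaluations is impossible on this class.

The upper bounds concern the restarted method, and we do not claim that SG-LSCV itself attains them. They do not count the work of generating the nodes or solving the least-squares problems, and we have not tested the method numerically. The hard objectives are not quadratic, and they use subspaces of $U$ whose dimension grows as $\epsilon\to0$. Faster rates for quadratic problems, or for a design space of fixed dimension, are not excluded.

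\appendix

\section{Proof of Proposition~\ref{prop:ls}}\label{app:ls}

The argument follows \cite[Section~4]{CD}. Suppose first that $\dim\V_m=m$. Take an orthonormal basis $\phi_1,\dots,\phi_m$ and put $B(y)=(\inp{\phi_j(y)}{\phi_l(y)})_{j,l}$. Then $B(y)\succeq0$ and $\int B\,d\rho=I$. We construct matrices
\[
D_0=mI,\qquad D_i=D_{i-1}-\tfrac12I+w_iB(y_i),
\]
such that $D_i\succ0$ and $\tr D_i^{-1}\le1$ almost surely. This holds for $i=0$.

Assume it for $i-1$. Then $D_{i-1}\succeq I$, so $X=D_{i-1}^{-1}$ and $Z=(D_{i-1}-\frac12I)^{-1}$ are commuting positive definite matrices with $Z-X=\frac12XZ$. Put $\Delta=\tr Z-\tr X=\frac12\tr(XZ)>0$. The Cauchy--Schwarz inequality gives $4\Delta^2\le\tr X\,\tr(XZ^2)\le\tr(XZ^2)$, whence
\[
\tr Z^2=\tr(XZ)+\tfrac12\tr(XZ^2)\ge2\Delta+2\Delta^2.
\]
Define
\[
f_i(y)=\max\big\{0,\ \Delta^{-1}\tr(Z^2B(y))-\tr(ZB(y))\big\}.
\]
Since $\tr Z\le1+\Delta$, we have $\int f_i\,d\rho\ge\Delta^{-1}\tr Z^2-\tr Z\ge1$. Draw $y_i$ with $\rho$-density proportional to $f_i$, and set $w_i=1/f_i(y_i)$.

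With $P=(w_iB(y_i))^{1/2}$ we have $D_i=Z^{-1}+P^2\succ0$, and the Woodbury identity gives $D_i^{-1}=Z-ZP(I+PZP)^{-1}PZ$. As $PZP\preceq\tr(PZP)\,I$,
\[
\tr D_i^{-1}\le\tr Z-\frac{w_i\tr(Z^2B(y_i))}{1+w_i\tr(ZB(y_i))}=\tr Z-\Delta\le1.
\]
This completes the induction.

From $D_{4m}\succ0$ we get $\sum_iw_iB(y_i)\succeq mI$. Equivalently,
\[
m\norm v_\rho^2\le\sum_{i=1}^{4m}w_i\norm{v(y_i)}^2\qquad(v\in\V_m),
\]
so the estimator is well defined. Since $\int f_i\,d\rho\ge1$, we also have $\E[w_iF(y_i)]\le\int F\,d\rho$ for every measurable $F\ge0$.

Let $\psi^\perp$ be the component of $\psi$ orthogonal to $\V_m$. The map $\hat\Pi_m$ is the orthogonal projection onto $\V_m$ for the weighted empirical seminorm. Therefore
\[
\E\norm{\psi-\hat\Pi_m\psi}_\rho^2
=\norm{\psi^\perp}_\rho^2+\E\norm{\hat\Pi_m\psi^\perp}_\rho^2
\le\norm{\psi^\perp}_\rho^2+\frac1m\sum_{i=1}^{4m}\E\big[w_i\norm{\psi^\perp(y_i)}^2\big]
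\le5\norm{\psi^\perp}_\rho^2.
\]

If $\V_m=\cV_m\otimes U$, use the nodes and weights constructed for the scalar space $\cV_m$. The estimator acts separately on the coordinates of $\psi$ in an orthonormal basis of $U$. Summing the scalar bounds proves the claim. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Let $(\mathbf e_i)$ be an orthonormal sequence in $U$. For $h=0$, in both cases take a constant function whose value is uniform on $\{\mathbf e_1,\dots,\mathbf e_4\}$. A ball of radius $\theta\le1/2$ contains at most one of these points, so (H1)--(H3) hold. From now on $h\ge1$.

\paragraph{Part (a).}
We use a sum of squares that vanishes at the queried nodes. Products of basis functions play a similar role in the quadrature lower bounds of \cite{HKNV}.

Let $\mu$ be the product arcsine measure on $[-1,1]^d$. Then $\rho\le2^d\mu$. Since also $\mu\ll\rho$, there is $b_d\in(0,1]$ such that every set of $\mu$-measure at least $2^{-d-2}$ has $\rho$-measure at least $b_d$. Put $\theta=2^{-d-3}b_d$.

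Let $n$ be the least positive integer with $M:=n^d\ge2h$, so that $M\le2^{d+1}h$. Let $T(y)\in\R^M$ list the $\mu$-orthonormal tensor Chebyshev polynomials of degree less than $n$ in each variable. Then $|T(y)|^2\le2^dM$. In $\R^{M\times M}$, with the Frobenius inner product, define
\[
\Phi(y)=\frac{T(y)T(y)^\top}{2^d\sqrt M}.
\]
We have $\norm{\Phi(y)}\le\sqrt M$. Also $0\preceq\bar\Phi\preceq M^{-1/2}I$, so $\norm{\bar\Phi}\le1$.

Embed $\R^{M\times M}$ isometrically in a subspace $E\subset U$ of dimension $M^2+17(h+1)$. Let $O$ be a Haar-distributed orthogonal map of $E$, and set $\psi=O\Phi$. This is a polynomial of total degree at most $2d(n-1)$, and there are at most $(2dn)^d\le2(4d)^dh$ monomials of such degree. Hence (H1) and (H2) hold with $A=2(4d)^d$.

For (H3), we first show that for any nodes $y_1,\dots,y_h$, with $F=\operatorname{span}\{\Phi(y_1),\dots,\Phi(y_h)\}$,
\begin{equation}\label{eq:gap}
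\text{the component $w$ of $\bar\Phi$ orthogonal to $F$ satisfies }\norm w\ge2\theta.
\end{equation}
Let $P$ be the orthogonal projector of $\R^M$ onto $\{T(y_1),\dots,T(y_h)\}^\perp$. Then $P\perp F$ and $\norm P\le\sqrt M$ in the Frobenius norm. The polynomial $f=T^\top PT$ satisfies $0\le f\le2^dM$ and $\int f\,d\mu=\tr P\ge M/2$. Hence $\mu(f\ge M/4)\ge2^{-d-2}$, and so $\int f\,d\rho\ge b_dM/4$. It follows that
\[
\norm w\ge\frac{\inp{\bar\Phi}{P}}{\sqrt M}=\frac1{2^dM}\int f\,d\rho\ge2\theta,
\]
which is \eqref{eq:gap}.

Now condition on $h$ adaptively chosen values of $\psi$. These determine $F$ and $O|_F$. The restriction of $O$ to $E\cap F^\perp$ is then a uniformly distributed isometry onto $E\cap(OF)^\perp$. This follows by induction on the queries: each node is determined by earlier answers, its value reveals the image of at most one new direction, and by invariance of Haar measure the isometry on the remaining complement is again uniform.

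Thus $\bar\psi$ is a known vector plus $\norm wZ$, where $Z$ is uniform on the unit sphere of a space of dimension at least $16(h+1)$. By \eqref{eq:gap}, the values of $Z$ for which $\norm{x-\bar\psi}\le\theta$ form a set of diameter at most $1$. If this set contains a point $z_0$, it lies in $\{z:\inp z{z_0}\ge1/2\}$. Its probability is therefore at most $4\,\E\inp Z{z_0}^2\le1/(4(h+1))$.

\paragraph{Part (b).}
For each $M=2,4,8,\dots$, partition $\Gamma$ into Borel sets $I_{M,1},\dots,I_{M,M}$ of measure $1/M$. List the functions
\[
(\mathbf 1_{I_{M,i}}-1/M)\,\mathbf e_i,\qquad1\le i\le M,
\]
by increasing $M$. Alternate this list with a dense sequence in $L^2_\rho(\Gamma;U)$, and delete every entry that lies in the span of its predecessors. Let $\V_m$ be the span of the first $m$ remaining entries. These spaces are nested, have dimension $m$, and have dense union. The functions with index $M$ lie in $\V_{4M}$.

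Choose a power of two $M\in[16h,32h)$ and independent uniform signs $s_1,\dots,s_M$. Set
\[
\psi=\sqrt M\sum_{i=1}^Ms_i\mathbf 1_{I_{M,i}}\mathbf e_i,
\qquad\text{so that}\qquad
\bar\psi=\frac1{\sqrt M}\sum_{i=1}^Ms_i\mathbf e_i.
\]
Then (H1) and (H2) hold with $A=128$.

Each evaluation reveals one sign. Conditionally on $h$ evaluations, we can therefore select $M/2$ signs that are still independent and uniform. For these indices, the events $s_i\inp x{\mathbf e_i}\le0$ are independent and have probability at least $1/2$. Each one that occurs contributes at least $1/M$ to $\norm{x-\bar\psi}^2$. If $\norm{x-\bar\psi}\le1/4$, then at most $M/16$ of them occur. By Hoeffding's inequality, this has probability at most
\[
\exp\Big(-\frac{2(3M/16)^2}{M/2}\Big)=e^{-9M/64}\le e^{-9h/4}\le\frac1{4(h+1)}.
\]
This proves (H3) with $\theta=1/4$. \qed

\end{document}
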